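\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\title{Likelihood Asymptotics for Binomial GLARMA Models\\
under No Serial Dependence: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tests of Dunsmuir and He for serial dependence in binomial time series rest
on the consistency and asymptotic normality of the GLARMA likelihood estimator
under the null hypothesis. We give a short proof of this result, under their
conditions, for all lag structures and all three types of residual. One
induction shows that the state stays bounded for complex parameters near the
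true value. Cauchy's inequality then supplies every derivative bound that is
needed, and the likelihood itself is seen to be locally concave. As in the
original argument, the estimator is a local maximizer. An example shows that the
statement is false for the global maximizer.
\end{abstract}

\noindent\textbf{Keywords:} Binomial time series; Observation driven models;
Maximum likelihood; Score test; Cauchy's inequality.

\section{Introduction}\label{sec:intro}

When a logistic regression is fitted to counts observed over time, the usual
standard errors presuppose that no serial dependence remains.
\citet{DH} test this against generalized linear autoregressive moving average
(GLARMA) alternatives. The null distributions of their statistics derive from
their Theorem 1, which says that the GLARMA estimator is consistent and
asymptotically normal when the responses are in fact independent. This paper
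gives a simpler proof of that theorem.

Let $y_t$ count the successes in $m_t$ trials and let $x_t\in\mathbb R^r$ be a
vector of regressors. Given the past, $y_t$ is binomial with log odds
\begin{equation}\label{eq:W}
W_t=x_t^\T\beta+Z_t ,
\end{equation}
where $Z_t$ is computed recursively from earlier residuals. With
$b(w)=\log(1+\exp w)$ and dots denoting derivatives, the conditional mean is
$m_t\dot b(W_t)$ and the conditional variance is $m_t\ddot b(W_t)$.

The residuals depend on the parameters, so $W_t$ is nonlinear in them and the
log-likelihood need not be concave. For Poisson responses, ergodicity and
likelihood theory in special cases are studied by \citet{DDS03,DDS05} and
\citet{Gom}. For binomial responses with general regressors, the only earlier
proof known to us is the outline for Pearson residuals in \citet{DH}. It
linearizes the state equation to create a second, concave, log-likelihood, and
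finds the limit of its maximizer by the convexity method of \citet{Pol91}. It
then compares the two likelihoods through third order expansions, which call for
uniform bounds on the recursion differentiated three times.

We use neither a second likelihood nor recursions for derivatives. We bound
$Z_t$ alone, but for complex parameters, and apply Cauchy's inequality. This
device was used for hidden Markov filters by \citet{HM}; see also \citet{TD}.
The passage from derivative bounds to a normal limit is the classical one of
\citet{Cra}, used for generalized linear models (GLMs) by \citet{FK} and for an
observation driven model by \citet{JR}. Our contribution is the observation
that, at the null hypothesis, the first device reduces the hard part of the
second to a few lines, even with unbounded regressors.

Section~\ref{sec:glarma} describes the model and states the results.
Section~\ref{sec:example} shows why the maximizer must be local, and
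Section~\ref{sec:disc} concludes. Complete proofs are in the Supplementary
Materials at the end.

\section{GLARMA Models}\label{sec:glarma}

Let $J_\phi$ and $J_\theta$ be finite sets of positive autoregressive and moving
average lags, and let $J=J_\phi\cup J_\theta$ have $L\ge1$ elements. In the
parametrization of \citet{DH},
\begin{equation}\label{eq:Z}
Z_t=\sum_{j\in J_\phi\cap J_\theta}\omega_jZ_{t-j}
+\sum_{j\in J}\psi_j(e_{t-j}+\iota_jZ_{t-j}),\qquad
e_t=\frac{y_t-m_t\dot b(W_t)}{\{m_t\ddot b(W_t)\}^{\gamma/2}},
\end{equation}
with $Z_t=e_t=0$ for $t\le0$. Here $\iota_j$ is the indicator of
$j\in J_\phi\setminus J_\theta$, and $\gamma=0,1,2$ gives identity, Pearson and
score residuals. The null hypothesis is $H_0:\psi=0$. The nuisance parameter
$\omega$ is held fixed, so we write $\delta=(\beta,\psi)$, with true value
$\delta_0=(\beta_0,0)$.

\subsection{Likelihood, information and score statistic}

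The log-likelihood is
\begin{equation}\label{eq:l}
l_n(\delta)=\sum_{t=1}^n\Big\{y_tW_t(\delta)-m_tb(W_t(\delta))
+\log\binom{m_t}{y_t}\Big\}.
\end{equation}
Let $\hat\delta_0=(\hat\beta_0,0)$ be the GLM fit. The estimator $\hat\delta$
under the alternative is the local maximizer of $l_n$ nearest to $\hat\delta_0$.
Either may be defined arbitrarily when it does not exist uniquely.

Define $\tau_k$ by
$(1-\sum_{j\in J_\phi\cap J_\theta}\omega_j\xi^j)^{-1}=\sum_{k\ge0}\tau_k\xi^k$,
with $\tau_k=0$ for $k<0$, and let $a_k=(\tau_{k-j})_{j\in J}\in\mathbb R^L$.
Then \eqref{eq:Z} is equivalent to
\begin{equation}\label{eq:Zinv}
Z_t=\sum_{j\in J}\psi_j\sum_{s=1}^{t-1}\tau_{t-s-j}\,(e_s+\iota_jZ_s).
\end{equation}
With $\sigma_t^2=m_t\ddot b(x_t^\T\beta_0)$, the information matrix of
\citet[equation (10)]{DH} can be written as
\begin{equation}\label{eq:I}
I_n=\frac1n\sum_{t=1}^n\sigma_t^2
\begin{bmatrix}x_tx_t^\T&0\\0&\Gamma_t\end{bmatrix},\qquad
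\Gamma_t=\sum_{s=1}^{t-1}\sigma_s^{2-2\gamma}a_{t-s}a_{t-s}^\T .
\end{equation}
Denote its lower block by $I_L(\beta_0)$ and put
$S(\delta)=n^{-1/2}\partial l_n(\delta)/\partial\psi$. The score statistic is
\[
Q_L^{ST}(\omega)=S(\hat\delta_0)^\T I_L(\hat\beta_0)^{-1}S(\hat\delta_0).
\]

\subsection{Asymptotic properties under the null hypothesis}

The conditions are those of \citet{DH}, less some clauses that we do not use.

\begin{condition}\label{c1}
The numbers of trials satisfy $1\le m_t\le M$. They form either (a) a stationary
process independent of the regressors, or (b) an asymptotically stationary
deterministic sequence.
\end{condition}

\begin{condition}\label{c2}
Either (a) $x_t=h(t/n)$ with $h:[0,1]\to\mathbb R^r$ piecewise continuous, or
(b) $\{x_t\}$ is a trajectory of a stationary process $\{X_t\}$ with
$E\exp(s^\T X_t)<\infty$ for every $s\in\mathbb R^r$.
\end{condition}

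\begin{condition}\label{c3}
The vectors $x_1,\dots,x_n$ span $\mathbb R^r$ for large $n$.
\end{condition}

\begin{condition}\label{c4}
The polynomial $1-\sum_{j\in J_\phi\cap J_\theta}\omega_j\xi^j$ has no zero in
$|\xi|\le1$.
\end{condition}

Piecewise continuity means that $[0,1]$ is a finite union of intervals of
positive length, on each of which $h$ is uniformly continuous.
Condition~\ref{c4} gives $\bar\tau=\sum_k|\tau_k|<\infty$. We condition
throughout on the design $\{m_t,x_t\}$, so that the $y_t$ are independent under
$H_0$. For a random design the results hold for almost every realization.

The design enters the proofs only through the bound $M$ and the next lemma. Put
\[
K_n=\exp\Big\{(1+\|\beta_0\|)\max_{t\le n}\|x_t\|\Big\},
\]
which is an upper bound for $1$, $\|x_t\|$ and $\exp|x_t^\T\beta_0|$ when
$t\le n$.

\begin{lemma}\label{lem}
Under Conditions \ref{c1} to \ref{c3}, $K_n=o(n^\epsilon)$ for every
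$\epsilon>0$, and there is $\lambda>0$ such that $I_n\ge\lambda\,\Id$ for all
large $n$.
\end{lemma}

\begin{theorem}\label{thm1}
Assume Conditions \ref{c1} to \ref{c4} and $H_0$, with $\omega$ fixed. There is
$\eta>0$ such that, with probability tending to one, $l_n$ is strictly concave on
\[
B_n=\{\delta\in\mathbb R^{r+L}:\|\delta-\delta_0\|\le\eta K_n^{-3}\},
\]
and $\hat\delta$ is its unique maximizer and only stationary point there.
Moreover $\hat\delta\to\delta_0$ in probability and
\begin{equation}\label{eq:main}
(nI_n)^{1/2}(\hat\delta-\delta_0)\overset d\to N(0,\Id).
\end{equation}
In particular, with $I(\delta_0)=\lim I_n$, the matrix $I(\delta_0)$ is
nonsingular and
\begin{equation}\label{eq:main2}
n^{1/2}\{(\hat\beta,\hat\psi)-(\beta_0,0)\}\overset d\to N(0,I(\delta_0)^{-1}).
\end{equation}
\end{theorem}

Consistency and \eqref{eq:main2} make up Theorem 1 of \citet{DH}. The covariance
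is misprinted there as $I(\delta_0)$; their proof arrives at the inverse. Their
statement presupposes that $\lim I_n$ exists, and so does \eqref{eq:main2}, but
\eqref{eq:main} needs no limit. We return to this point after the proof of
Lemma~\ref{lem}.

The radius of $B_n$ is bounded away from zero for bounded regressors, and
otherwise shrinks more slowly than any power of $n$. So $B_n$ eventually
contains each of the balls $\|\delta-\delta_0\|\le Kn^{-1/2}$ on which the
original argument works. Theorem 2 of \citet{DH} follows from the same
estimates.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1},
$Q_L^{ST}(\omega)\overset d\to\chi^2_L$.
\end{theorem}

\section{Example: The Global Maximizer for a Binary Series}\label{sec:example}

\citet{DH} do not specify the set over which $l_n$ is maximized. Their theorem
cannot refer to the whole parameter space, or to an arbitrary compact set. Both
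readings fail for fair coin tosses and the GLARMA$(1,1)$ model with Pearson
residuals, where Conditions \ref{c1} to \ref{c4} all hold.

\begin{proposition}\label{prop}
Let $m_t=x_t=1$, $\beta_0=0$, $\gamma=1$, $J_\phi=J_\theta=\{1\}$ and
$\omega=3/4$, and assume $H_0$.
\begin{enumerate}
\item[(a)] For every $n$ and every sample, $l_n$ has no maximum on $\mathbb R^2$.
\item[(b)] There is a compact rectangle centred at $\delta_0$ over which the
maximizer of $l_n$ is inconsistent.
\end{enumerate}
\end{proposition}

For large negative $\psi$ the recursion is unstable, and the intercept can be
tuned so that the state anticipates the responses. The role of stability, or
invertibility, in estimating observation driven models is discussed by
\citet{BGKW}. Proposition~\ref{prop} is not used in the proofs of the theorems.

\section{Discussions and Conclusions}\label{sec:disc}

The proof is short because every term of \eqref{eq:Zinv} carries a factor
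$\psi_j$, which is small near the null hypothesis. A crude bound on the
residuals therefore keeps $Z_t$ bounded, and it does so for complex parameters
as easily as for real ones. This replaces the linearized model, the convexity
lemma, the differentiated recursions and the comparison of two likelihoods. The
powers of $K_n$ lost along the way are negligible beside $n^{1/2}$.

The argument concerns the null hypothesis only. For unbounded regressors it
makes no claim about the maximizer over a ball of fixed radius.

\section*{Supplementary Materials}

Apart from Birkhoff's ergodic theorem, used for Lemma~\ref{lem}, we rely on two
textbook results.
\begin{description}
\item[Cauchy's inequality.] If $f$ is analytic and $|f|\le B$ on an open ball of
radius $\rho$ in $\mathbb C^d$, then its partial derivatives of order $k$ are
bounded by $k!\,(2\sqrt d/\rho)^kB$ on the concentric ball of radius $\rho/2$.
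\item[Martingale central limit theorem.] For each $n$ let
$\zeta_{n1},\dots,\zeta_{nn}$ be martingale differences, bounded by a constant
that tends to zero with $n$. If the sum of their conditional variances tends to
one in probability, then $\sum_t\zeta_{nt}\overset d\to N(0,1)$
\citep[Theorem VIII.1]{Pol84}.
\end{description}
Constants $C$ may change from line to line. They do not depend on $n$, $t$ or
the responses.

\subsection*{Proof of Theorem \ref{thm1}}

\emph{Step 1: a bound for complex parameters.}
On the strip $|\mathrm{Im}\,w|<\pi/2$ both $\exp(w)$ and $\exp(-w)$ have
positive real part. So $b$ is analytic there and
$|\dot b(w)|=|1+\exp(-w)|^{-1}\le1$. Since $\ddot b(w)=\{2\cosh(w/2)\}^{-2}$, we
have $e_t=g_t(W_t)$ with
\[
g_t(w)=\{y_t-m_t\dot b(w)\}\{2m_t^{-1/2}\cosh(w/2)\}^\gamma .
\]
This function is analytic on the strip, and $|g_t(w)|\le8M\exp|w|$.

Let $\rho_n=1/(50ML\bar\tau K_n)$. We claim that on the complex ball
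$\|\delta-\delta_0\|<\rho_n$ each $Z_t$, $t\le n$, is analytic with
$|Z_t|\le1/2$. Suppose this holds for $1\le s<t$. Then
$|W_s-x_s^\T\beta_0|\le K_n\rho_n+1/2\le1$, so $e_s$ is analytic and
$|e_s|\le22MK_n$. By \eqref{eq:Zinv}, $Z_t$ is analytic and
\[
|Z_t|\le L\rho_n\bar\tau\,(22MK_n+1/2)\le1/2 ,
\]
which proves the claim.

Thus $|W_t(\delta)-W_t(\delta_0)|\le1$ on the ball. Each summand of \eqref{eq:l}
has derivative at most $2M$ in modulus as a function of $W_t$, so also
$|l_n(\delta)-l_n(\delta_0)|\le2Mn$. Cauchy's inequality, applied to these two
differences, gives for $\|\delta-\delta_0\|\le\rho_n/2$ and every sample
\begin{equation}\label{eq:cauchy}
\|\dot W_t\|\le CK_n,\qquad\|\ddot W_t\|\le CK_n^2,\qquad
\|\ddot l_n(\delta)-\ddot l_n(\delta_0)\|\le CnK_n^3\|\delta-\delta_0\|.
\end{equation}

\medskip\noindent
\emph{Step 2: the score and Hessian at $\delta_0$.}
In this step everything is evaluated at $\delta_0$. The variables
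$\varepsilon_t=y_t-m_t\dot b(x_t^\T\beta_0)$ are independent and bounded by $M$,
with mean zero and variance $\sigma_t^2$, and
$e_t=\sigma_t^{-\gamma}\varepsilon_t$. From \eqref{eq:l},
\[
\dot l_n=\sum_{t=1}^n\varepsilon_t\dot W_t,\qquad
-\ddot l_n=V_n-\sum_{t=1}^n\varepsilon_t\ddot W_t,\qquad
V_n=\sum_{t=1}^n\sigma_t^2\dot W_t\dot W_t^\T .
\]
Since $\psi=0$ and all $Z_s=0$, \eqref{eq:Zinv} shows that
$\dot W_t=(x_t,\sum_{s<t}a_{t-s}e_s)$. Hence $EV_n=nI_n$.

Changing one response $y_s$ changes $\dot W_t$ by at most $CK_n\|a_{t-s}\|$. As
$\sum_k\|a_k\|\le L\bar\tau$, it changes $V_n$ by at most $CK_n^2$. By
independence, the increments of the martingale $E(V_n\mid y_1,\dots,y_s)$,
$0\le s\le n$, obey the same bound; this is the method of bounded differences
\citep{McD}. The terms $\varepsilon_t\ddot W_t$ are also martingale differences
bounded by $CK_n^2$, because $W_t$ depends only on earlier responses. Martingale
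differences are uncorrelated, so both $V_n-nI_n$ and
$\sum_t\varepsilon_t\ddot W_t$ are $O_p(n^{1/2}K_n^2)$. By Lemma~\ref{lem},
\begin{equation}\label{eq:hess}
n^{-1}V_n=I_n+o_p(1),\qquad-n^{-1}\ddot l_n(\delta_0)=I_n+o_p(1).
\end{equation}
In the same way $\dot l_n(\delta_0)=O_p(n^{1/2}K_n)$.

For a unit vector $u$, the martingale differences
$u^\T(nI_n)^{-1/2}\dot W_t\varepsilon_t$ are bounded by $Cn^{-1/2}K_n\to0$.
Their conditional variances sum to $u^\T I_n^{-1/2}(V_n/n)I_n^{-1/2}u$, which
tends to one in probability by \eqref{eq:hess}. The martingale central limit
theorem, applied for each $u$, gives
\begin{equation}\label{eq:clt}
(nI_n)^{-1/2}\dot l_n(\delta_0)\overset d\to N(0,\Id).
\end{equation}

\medskip\noindent
\emph{Step 3: the maximizer.}
Choose $\eta$ so small that $\eta K_n^{-3}\le\rho_n/2$ for all $n$ and
$C\eta\le\lambda/4$, with $C$ from \eqref{eq:cauchy}. By \eqref{eq:cauchy} and
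\eqref{eq:hess}, with probability tending to one,
$-\ddot l_n\ge(n\lambda/2)\,\Id$ throughout $B_n$. On that event $l_n$ is
strictly concave on $B_n$, and its maximizer $\tilde\delta$ over $B_n$ satisfies
\[
0\le l_n(\tilde\delta)-l_n(\delta_0)
\le\|\dot l_n(\delta_0)\|\,\|\tilde\delta-\delta_0\|
-\tfrac14n\lambda\|\tilde\delta-\delta_0\|^2 .
\]
Therefore $\|\tilde\delta-\delta_0\|=O_p(n^{-1/2}K_n)=o_p(K_n^{-3})$. So
$\tilde\delta$ is consistent and, with probability tending to one, is interior
to $B_n$ and is the only stationary point there. Integrating $\ddot l_n$ along
the segment from $\delta_0$ to $\tilde\delta$, and using \eqref{eq:cauchy} and
\eqref{eq:hess}, gives
$\dot l_n(\delta_0)=n\{I_n+o_p(1)\}(\tilde\delta-\delta_0)$. Since $I_n^{-1/2}$
is bounded,
\[
(nI_n)^{-1/2}\dot l_n(\delta_0)
=\{\Id+o_p(1)\}\,(nI_n)^{1/2}(\tilde\delta-\delta_0),
\]
and \eqref{eq:clt} yields \eqref{eq:main} for $\tilde\delta$.

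The same argument applies with $\psi$ held at zero. There $l_n$ is strictly
concave on all of $\mathbb R^r$, so the stationary point found is the GLM fit,
and
\begin{equation}\label{eq:glm}
\hat\beta_0-\beta_0=O_p(n^{-1/2}).
\end{equation}
Thus $\hat\delta_0$ and $\tilde\delta$ are both within $o_p(K_n^{-3})$ of
$\delta_0$, while all other local maximizers of $l_n$ lie outside $B_n$. Hence
$\hat\delta=\tilde\delta$ with probability tending to one. Finally
$I(\delta_0)\ge\lambda\,\Id$, and \eqref{eq:main2} follows from
\eqref{eq:main}. \qed

\subsection*{Proof of Lemma \ref{lem}}

Under Condition \ref{c2}(a), $K_n$ is bounded. Under Condition \ref{c2}(b),
$\|X_1\|$ has all exponential moments, and
$P(\|X_t\|>\epsilon\log t)\le t^{-2}E\exp(2\|X_1\|/\epsilon)$ for every
$\epsilon>0$. The Borel--Cantelli lemma gives
$\max_{t\le n}\|x_t\|=o(\log n)$, which is the first assertion.

Let $v_t=\ddot b(x_t^\T\beta_0)\in(0,1/4]$. Then $\sigma_t^2\ge v_t$ and
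$\sigma_t^{2-2\gamma}\ge M^{-2}v_t$, so the two blocks of $I_n$ are at least
\[
\frac1n\sum_{t=1}^nv_tx_tx_t^\T\qquad\text{and}\qquad
M^{-2}\sum_{j\in J}a_ja_j^\T\Big(\frac1n\sum_{t=j+1}^nv_tv_{t-j}\Big).
\]
In case (a) the two averages are Riemann sums, with limits $\int_0^1vhh^\T$ and
$\int_0^1v^2$, where $v=\ddot b(h^\T\beta_0)$. In case (b) they converge almost
surely, by the ergodic theorem, to the conditional expectations of their
summands given the invariant $\sigma$-field.

In both cases the second average has a positive limit. The vectors $a_j$,
$j\in J$, form a triangular matrix with unit diagonal, so the second matrix has
a positive definite limit. Let $\Pi$ be the orthogonal projection onto the null
space of the limit of the first matrix. In case (a),
$\int_0^1v\|\Pi h\|^2=0$. In case (b), $\Pi$ is measurable with respect to the
invariant $\sigma$-field, so $E(v_t\|\Pi X_t\|^2)=0$. Either way $\Pi x_t=0$ for
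all $t$, and Condition~\ref{c3} forces $\Pi=0$. \qed

\medskip\noindent
\emph{Remark on $\lim I_n$.} The lower block of $I_n$ is
$\sum_{k\ge1}a_ka_k^\T c_{nk}$, where
$c_{nk}=n^{-1}\sum_{t=k+1}^n\sigma_t^2\sigma_{t-k}^{2-2\gamma}$. By
Condition~\ref{c2} the $c_{nk}$ are uniformly bounded, since
$\sigma_t^{2-2\gamma}\le4M\exp|x_t^\T\beta_0|$. So $I_n$ converges once its
upper block and each $c_{nk}$ do. Under \ref{c1}(a) with \ref{c2}(b) this is the
ergodic theorem. Under \ref{c2}(a) it follows on approximating $h$ uniformly by
step functions, because the pairs $(m_t,m_{t-k})$ have limiting frequencies for
stationary or asymptotically stationary trials. Only for \ref{c1}(b) with
\ref{c2}(b) does convergence remain a presupposition of \eqref{eq:main2}.

\subsection*{Proof of Theorem \ref{thm2}}

By \eqref{eq:cauchy}, \eqref{eq:hess} and \eqref{eq:glm},
$-n^{-1}\ddot l_n=I_n+o_p(1)$ uniformly on the segment from $\delta_0$ to
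$\hat\delta_0$. Since $I_n$ is block diagonal,
$S(\hat\delta_0)=S(\delta_0)+o_p(1)$. Then \eqref{eq:clt} gives
$S(\hat\delta_0)^\T I_L(\beta_0)^{-1}S(\hat\delta_0)\overset d\to\chi^2_L$.

On the real line $|(\log\ddot b)'|=|1-2\dot b|\le1$. So replacing $\beta_0$ by
$\hat\beta_0$ changes every $\log\sigma_t^2$ by at most
$K_n\|\hat\beta_0-\beta_0\|=o_p(1)$. By \eqref{eq:I}, $I_L(\hat\beta_0)$ lies
between $\{1-o_p(1)\}I_L(\beta_0)$ and $\{1+o_p(1)\}I_L(\beta_0)$, and the
result follows. \qed

\subsection*{Proof of Proposition \ref{prop}}

Here $e_t=\exp(-W_t/2)$ if $y_t=1$ and $e_t=-\exp(W_t/2)$ if $y_t=0$, so that
\[
0<-l_n=\sum_{t=1}^n\log(1+e_t^2)\le\sum_{t=1}^n|e_t| .
\]
Take $\psi=-p$ with $p\ge16$, so that $Z_1=0$ and
$Z_{t+1}=\tfrac34Z_t-pe_t$ for $1\le t\le n$. Put $A=4+2\log p$, and note that
$pe_t\le1$ whenever $W_t\ge A-4$. At $\beta=A$, induction gives $Z_t\ge-4$ for
all $t$, so $W_{n+1}>0$. By symmetry $W_{n+1}<0$ at $\beta=-A$. For each sample
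we may therefore choose $\beta^*\in[-A,A]$ with $W_{n+1}=0$, and then
$|Z_{n+1}|\le A$.

We now work at $(\beta^*,-p)$. If $Z_t>2A$, then $W_t>Z_t/2>A$. In that case
$y_t=1$ gives $Z_{t+1}\ge\tfrac34Z_t-1\ge\tfrac23Z_t$, and $y_t=0$ gives
$Z_{t+1}\ge pZ_t/4\ge4Z_t$. So the positive parts always satisfy
\[
Z_t^+\le2A+q_tZ_{t+1}^+,\qquad q_t=\tfrac32y_t+\tfrac14(1-y_t).
\]
Iteration gives $Z_t^+\le2A(1+q_t+q_tq_{t+1}+\dots+q_t\cdots q_n)$ for every
sample. The $q_t$ are independent with mean $7/8$, so $EZ_t^+\le16A$. The
symmetric argument bounds the negative parts, and $E|Z_t|\le32A$. Since
$pe_t=\tfrac34Z_t-Z_{t+1}$,
\begin{equation}\label{eq:ex}
E\{-l_n(\beta^*,-p)\}\le56\,nA/p .
\end{equation}

For (a), let $p\to\infty$ in \eqref{eq:ex}. Each sample has probability
$2^{-n}$, so $\sup l_n=0$ for every sample, whereas $l_n<0$ everywhere.

For (b), fix $p$ with $56A/p\le1/4$. By Markov's inequality,
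$l_n(\beta^*,-p)\ge-n/2$ with probability at least $1/2$. On the other hand
$l_n(\delta_0)=-n\log2$. Since $K_n$ is constant, Step 1 and Cauchy's inequality
give $\|\dot l_n\|\le Cn$ on a fixed ball about $\delta_0$. Hence $l_n<-n/2$ on
a neighbourhood of $\delta_0$ that does not depend on $n$ or on the sample. For
every $n$, with probability at least $1/2$, all maximizers over
$[-A,A]\times[-p,p]$ lie outside that neighbourhood. \qed

\end{document}
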